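\documentclass[aps,pre,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\uN}{\underline{N}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}[1][Proof]{\par\noindent\emph{#1.} }{\hfill$\square$\par}

\begin{document}

\title{Eigenvalues from Singular Values for Networks\\
of Rectangular Bi--Unitarily Invariant Random Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We consider a fixed network whose links are independent, rectangular, bi--unitarily invariant complex random matrices, coupled by scalar coefficients. Links may be reused and feedback is allowed, but adjoints of links do not occur. We assume that the singular value distribution of each link converges, together with its upper logarithmic moment, to a law not concentrated at zero. We prove that the eigenvalue distribution of the transfer matrix converges almost surely. Its logarithmic potential is given by the infimum of an explicit geodesically convex function of finitely many variables, which each link enters through its own $S$--transform. This extends the Haagerup--Larsen formula from one matrix to every noncommutative polynomial in such matrices.
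\end{abstract}

\maketitle

\section{Introduction}

Products of random matrices describe a signal which crosses several random media in a row, as in disordered chains~\cite{CPV} or multiple--antenna channels~\cite{Muller}. Burda, Jarosz, Livan, Nowak and Swiech~\cite{BJLNS} considered a square product $\bP=A_1A_2\cdots A_L$ of large Gaussian matrices of sizes $N_l\times N_{l+1}$. They found that the $M$--transform $\cM$ of its eigenvalue density obeys
\begin{equation}\label{eq:chain}
\prod_{l=1}^{L}\left(\frac{\cM}{R_l}+1\right)=\frac{|z|^2}{\sigma^2},\qquad R_l=\frac{N_l}{N_1},
\end{equation}
where $\sigma$ sets the scale. Nearly the same equation governs the singular values. This led them to conjecture that for rotationally symmetric ensembles the eigenvalues can be read off from the singular values, with no non--Hermitian diagrammatics. They also proposed replacing the chain by a directed network of links.

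For one matrix whose law is invariant under left and right unitary multiplication, the conjectured relation is the formula of Haagerup and Larsen~\cite{HL,HS}. Its matrix version is the single ring theorem~\cite{FZ,GKZ,RV}. Sums and products of independent invariant matrices are again invariant, and fall into the same framework~\cite{BD,BNS}. The transfer matrix of a network, for example
\begin{equation}\label{eq:examples}
A_1A_2A_1+A_2^2+A_1\qquad\text{or}\qquad A_1(1-A_2A_1-A_3)^{-1},
\end{equation}
is in general not invariant, and its spectrum need not be rotationally symmetric. In this paper we show that the relation nevertheless survives link by link. Each link contributes its own Haagerup--Larsen potential, and one convex minimization combines these into the potential of the network.

The general method known for polynomials in free variables is the algorithm of Belinschi, \'Sniady and Speicher~\cite{BSS}. It solves a fixed point equation at a positive value of a regulator, which must then be removed. Convergence of the eigenvalue distribution was proved for quadratic polynomials in Ginibre matrices in~\cite{CGH}. It was recently proved for all polynomials in Ginibre matrices~\cite{Han1} and in GUE matrices~\cite{CKMYZ}, and extended to non--Gaussian independent entries~\cite{Han2}. For semicircular variables, Mai and Speicher~\cite{MaiS} expressed the determinant of a homogeneous linear pencil by a capacity; shifted pencils are studied in~\cite{Kargin}. Our formula allows general singular value laws, rectangular shapes and feedback, and contains no regulator.

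The proof uses no estimate of the least singular value, and builds on several earlier ideas. Fyodorov and Khoruzhenko~\cite{FK} related the mean square of a characteristic polynomial to the single ring law. Han and Song~\cite{HanSong} used second moments of determinants to find spectral laws of matrices with independent entries. Our exact formula for the mean square is a duality of color--flavor type~\cite{Zirnbauer}. Its asymptotic evaluation follows the principle that integrals of high powers over a compact group are governed by a Kempf--Ness minimum~\cite{KN,DvdK,FW}.

Section II fixes the notation and Section III states the results. In Section IV we compute the mean square determinant of a network exactly. In Section V we find its limit and show that the determinant typically has the same exponential size. Section VI turns to the eigenvalues, and Section VII concludes.

\section{Generalities}

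A network has finitely many nodes $v$ and links $a$. Node $v$ has dimension $N_v$, and $N_v/N\to R_v\in(0,\infty)$ as $N\to\infty$. Link $a$ runs from a node $a^-$ to a node $a^+$, possibly the same one, and carries the $N_{a^+}\times N_{a^-}$ matrix
\[
A_a=U_a\Sigma_aV_a .
\]
The $U_a,V_a$ are independent Haar unitary matrices, independent of the rectangular diagonal matrices $\Sigma_a$. Let $\nu_{a,N}$ be the empirical eigenvalue distribution of $A_a^\dagger A_a$. Throughout we assume that, almost surely,
\begin{equation}\label{eq:hyp}
\nu_{a,N}\to\nu_a\neq\delta_0\ \text{ weakly},\qquad
\int\log(1+x)\,\dd\nu_{a,N}\to\int\log(1+x)\,\dd\nu_a<\infty ,
\end{equation}
with deterministic probability measures $\nu_a$. Nothing further is assumed about small singular values.

The $M$--transform of a link is $M_a(w)=\int x(w-x)^{-1}\dd\nu_a(x)$. Put $\tau_a=\nu_a((0,\infty))$. For $0<t<\tau_a$ the equation $M_a(-1/s)=-t$, that is
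\begin{equation}\label{eq:ts}
t=\int\frac{sx}{1+sx}\,\dd\nu_a(x),
\end{equation}
has one solution $s>0$. We define
\begin{equation}\label{eq:ru}
r_a(t)=\frac{t}{(1-t)s}=\frac1{S_a(-t)},\qquad
u_a(m)=\int_0^1\log^+\big(m\,r_a(t)\big)\,\dd t\quad(m\ge0),
\end{equation}
where $S_a$ is the $S$--transform of $\nu_a$, and $r_a(t)=0$ for $t\ge\tau_a$. For one square link, the Haagerup--Larsen formula says that $r_a$ lists the squared moduli of the eigenvalues in decreasing order. Lemma~\ref{lem:coeff} below shows that $r_a$ is nonincreasing and $u_a$ is finite. Thus $u_a$ is continuous, nonnegative, nondecreasing and unbounded.

Suppose that link $a$ is used $k_a\ge1$ times, and put $d=\sum_ak_a$ and $\bA=\bigoplus_a1_{k_a}\otimes A_a$. A \emph{coupling} is a complex $d\times d$ matrix $T$, independent of $N$, whose $k_a\times k_b$ block $T_{ab}$ vanishes unless $a^-=b^+$. It says how the outputs of links are combined into inputs. We write $\bT$ for the matrix with blocks $T_{ab}\otimes1$, and
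\begin{equation}
\cD(T)=\det(1-\bT\bA).
\end{equation}
Given the $\Sigma_a$, this is a real analytic function of the unitary matrices with mean $1$. It is therefore nonzero almost surely.

To define a transfer matrix, attach $k_0$ external inputs and outputs to a node $o$. Extend the coupling by a block row and a block column labelled $0$, with $0^\pm=o$, and let the label $1$ stand for all the links. Then
\begin{equation}\label{eq:P}
\bP=\bT_{00}+\bT_{01}\bA(1-\bT_{11}\bA)^{-1}\bT_{10}
\end{equation}
is a square matrix of size $k_0N_o$. Every noncommutative polynomial in the links whose monomials lead from $o$ to $o$ has this form, and so does every square matrix of such polynomials. One gives each occurrence of a letter its own copy of the link, and $T_{11}$ is then strictly triangular in a suitable order. A general $T_{11}$ describes feedback. We put
\begin{equation}
T(z)=T_{11}+T_{10}(z-T_{00})^{-1}T_{01}.
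\end{equation}

Finally we introduce the function to be minimized. Group the indices of $T$ according to the node $a^+$, and let $d_v=\sum_{a^+=v}k_a$. Let $\cG=\prod_vGL(d_v)$ be the group of invertible $d\times d$ matrices $X=\bigoplus_vX_v$, and $\cK$ its unitary subgroup. The diagonal block of $X$ belonging to link $a$ is written $X_{aa}$. For positive definite $H\in\cG$ set
\begin{equation}\label{eq:Psi}
\Psi(T,H)=\sum_vR_v\Big(\sum_{a^+=v}\log\det H_{aa}-\log\det H_v\Big)
+\sum_aR_{a^-}\Tr u_a\Big(H_{aa}^{-1}(THT^\dagger)_{aa}\Big).
\end{equation}
The trace is the sum of $u_a$ over the eigenvalues of its argument, which are nonnegative. Each bracket in the first sum is nonnegative by Fischer's inequality.

Two elementary facts will be used repeatedly. First, $\Psi$ and $\cD$ are unchanged by the \emph{gauge transformations}
\begin{equation}\label{eq:gauge}
(T,H)\mapsto(bTb^{-1},bHb^\dagger),\qquad b=\bigoplus_ab_a,\quad b_a\in GL(k_a),
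\end{equation}
so one may always arrange that all $H_{aa}=1$. Second, in this gauge \emph{the pairs $(T,H)$ with $\Psi\le C$ form a compact set}. Indeed, the entries of $H$ are bounded, and the first sum bounds $\det H$ from below. The second sum then bounds each $(THT^\dagger)_{aa}$, and hence $T$.

\section{Results}

The main result is a formula for the determinant of a network.

\begin{theorem}\label{th:det}
Under assumption \eqref{eq:hyp}, for every coupling $T$, almost surely
\begin{equation}\label{eq:main}
\lim_{N\to\infty}\frac1N\log\big|\det(1-\bT\bA)\big|^2=\cF(T)\equiv\inf_{H>0}\Psi(T,H).
\end{equation}
The function $\Psi(T,\cdot)$ is convex along every geodesic $x\mapsto g\,\ee^{x\xi}g^\dagger$, where $g\in\cG$ and $\xi=\bigoplus_v\xi_v$ is Hermitian.
\end{theorem}

In particular every local minimum is global, and there is no choice of branch to be made. The second result gives the eigenvalues.

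\begin{theorem}\label{th:eig}
Under assumption \eqref{eq:hyp}, the empirical eigenvalue distribution of the transfer matrix \eqref{eq:P} converges weakly, almost surely, to the probability measure
\begin{equation}\label{eq:rho}
\rho=\frac1\pi\,\partial_z\partial_{\bar z}\,\mathcal U,\qquad
\mathcal U(z)=\frac1{k_0}\log|\det(z-T_{00})|^2+\frac{\cF(T(z))-\cF(T_{11})}{k_0R_o},
\end{equation}
with derivatives in the sense of distributions. If there is one node, the $\nu_a$ have compact support, and $\bP$ is a polynomial, then $\rho$ is the Brown measure of that polynomial in $*$--free $R$--diagonal elements whose squared moduli have the laws $\nu_a$.
\end{theorem}

The density defined by \eqref{eq:chain} can diverge only at the origin. The third result shows that singularities remain isolated for all networks of nondegenerate links.

\begin{theorem}\label{th:reg}
Under assumption \eqref{eq:hyp}, $\cF$ is continuous, and $\rho$ has no atoms outside the spectrum of $T_{00}$. Suppose in addition that each $\nu_a$ has a finite mean and is not a point mass. Then $\rho$ has a locally bounded density outside a finite set, and so it is absolutely continuous apart from those atoms.
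\end{theorem}

Point masses must be excluded here, as a single Haar unitary matrix shows.

Let us see how \eqref{eq:main} reproduces known laws. For the chain $A_1\cdots A_L$ with $R_1=R_{L+1}=1$, the matrix $H$ is diagonal, and $\cF(T(z))$ is the infimum of $\sum_lR_{l+1}u_l(m_l)$ subject to $\prod_lm_l=|z|^{-2}$. The Lagrange multiplier is $-\cM$, where $\cM=z\partial_z\,\mathcal U-1$. In the interior of the support the stationarity conditions give
\[
|z|^2=\prod_{l=1}^Lr_l\big(-\cM/R_{l+1}\big).
\]
For Gaussian entries of variance $\sigma_l^2/\sqrt{N_lN_{l+1}}$ one has $r_l(t)=\sigma_l^2(R_l-R_{l+1}t)/\sqrt{R_lR_{l+1}}$. This yields \eqref{eq:chain} with $\sigma=\prod_l\sigma_l$.

For a sum of $L\ge2$ Haar unitary matrices, $u_a=\log^+$ and all entries of $T(z)$ equal $1/z$. By convexity and symmetry we may take $H$ permutation invariant, with unit diagonal and row sums $y\in(0,L)$. Then
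\[
\Psi=-\log y-(L-1)\log\frac{L-y}{L-1}+L\log^+\frac{Ly}{|z|^2}.
\]
For $|z|^2<L$ the minimum lies at $y=|z|^2/L$. We obtain $\rho=L^2(L-1)/[\pi(L^2-|z|^2)^2]$, in agreement with~\cite{HL,BD}. The matrices \eqref{eq:examples} are covered by the same formula, with a larger $H$.

\section{The Mean Square Determinant of a Network}

In this section and the next the $\Sigma_a$ are deterministic, and $\E$ averages over the unitary matrices. The letter $C$ denotes constants independent of $N$.

We use standard facts on Schur functions $s_\lambda$~\cite{Macdonald}. A symmetric function of a matrix means that function of its eigenvalues. We write $\lambda'$ for the transposed partition and $h_\lambda=h_{\lambda'}$ for the product of hook lengths, so that
\begin{equation}\label{eq:schur}
\ee^{\Tr X}=\sum_\lambda\frac{s_\lambda(X)}{h_\lambda},\qquad
h_\lambda\,s_\lambda(1_n)=\prod_{(i,j)\in\lambda}(n+j-i).
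\end{equation}
If $\lambda$ fits in the rectangle $(n^k)$ with $k$ rows, let $\lambda^c=(n-\lambda_k,\dots,n-\lambda_1)$. Then $s_{\lambda^c}(X)=(\det X)^ns_\lambda(X^{-1})$ for $X\in GL(k)$. Splitting the rectangle into $\lambda^c$ and a rotated copy of $\lambda$ in \eqref{eq:schur} gives
\begin{equation}\label{eq:hooks}
h_\lambda\,h_{\lambda^c}\,s_{\lambda'}(1_n)\,s_\lambda(1_k)=h_{(n^k)}=\prod_{j=0}^{k-1}\frac{(n+j)!}{j!}.
\end{equation}

Take integers $n_v\ge0$, and symmetric polynomials $f_a$ in $k_a$ variables, of degree at most $n_{a^+}$ in each variable. Define
\begin{equation}\label{eq:Phi}
\Phi(X)=\prod_v(\det X_v)^{-n_v}\prod_a\hat f_a\big(X_{aa},(TXT^\dagger)_{aa}\big),\qquad
\hat f_a(p,q)=(\det p)^{n_{a^+}}f_a(p^{-1}q).
\end{equation}
Each $\hat f_a$ is a polynomial in the entries of $p$ and $q$. Indeed, $f_a$ has degree at most $n_{a^+}$ in the elementary symmetric functions $e_j$, and $e_j(p^{-1}q)\det p$ is a coefficient of $\det(p+xq)$. Thus $\Phi$ is holomorphic on $\cG$. With $\dd K$ the Haar probability measure,
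\begin{equation}\label{eq:shift}
\int_\cK\Phi(K)\,\dd K=\int_\cK\Phi(gKg')\,\dd K\qquad(g,g'\in\cG),
\end{equation}
since the right side is holomorphic in $(g,g')$ and constant on $\cK\times\cK$.

Write $\uN=(N_v)$. Call a family of partitions $\lambda=(\lambda_a)$ \emph{admissible} for $\uN$ if $\lambda_a$ has at most $k_a$ rows, each of length at most $\min(N_{a^+},N_{a^-})$. Let $I_\lambda(\uN)$ be the integral \eqref{eq:shift} for $n_v=N_v$ and $f_a=s_{\lambda_a}$.

\begin{lemma}\label{lem:exact}
With the sum over admissible families,
\begin{equation}\label{eq:exact}
\E|\cD(T)|^2=\gamma(\uN)\sum_\lambda I_\lambda(\uN)\prod_as_{\lambda_a}(1_{k_a})\,c_a(\lambda_a),
\end{equation}
where
\[
c_a(\mu)=\frac{s_{\mu'}(A_a^\dagger A_a)}{s_{\mu'}(1_{N_{a^-}})},\qquad
\gamma(\uN)=\frac{\prod_vh_{(N_v^{d_v})}}{\prod_ah_{(N_{a^+}^{k_a})}} .
\]
\end{lemma}

The group $\cK$ does not depend on $N$. By \eqref{eq:hooks}, $N^{-C}\le\gamma(\uN)\le N^C$ for large $N$.

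\begin{pf}
For every link $a$ and $i\le k_a$ take Grassmann column vectors $\psi_{ai},\phi_{ai}$ and row vectors $\bar\psi_{ai},\bar\phi_{ai}$ of length $N_{a^+}$. With $\psi'=\bT\psi$ and $\bar\phi'=\bar\phi\,\bT^\dagger$,
\[
|\cD|^2=\int\exp\Big(-\bar\psi\psi-\bar\phi\phi+\sum_a\big(\Tr A_aB_a+\Tr A_a^\dagger B_a'\big)\Big),
\quad B_a=-\sum_i\psi'_{ai}\bar\psi_{ai},\quad B'_a=-\sum_i\phi_{ai}\bar\phi'_{ai}.
\]
Consider one link and drop its label. By \eqref{eq:schur} and Schur orthogonality in $U$ and in $V$,
\begin{equation}\label{eq:char}
\E\,\ee^{\Tr AB+\Tr A^\dagger B'}=\sum_\lambda
\frac{s_{\lambda'}(A^\dagger A)\,s_{\lambda'}(BB')}{h_\lambda^2\,s_{\lambda'}(1_{N_+})\,s_{\lambda'}(1_{N_-})},
\end{equation}
where $\lambda_1\le\min(N_+,N_-)$. This identity of power series also holds for the commuting nilpotent entries of $B,B'$. Define $k\times k$ matrices by $\Xi_{ij}=\bar\psi_i\phi_j$ and $\Theta_{ji}=-\bar\phi'_j\psi'_i$. Moving one Grassmann factor around the trace gives $\Tr(BB')^l=(-1)^{l-1}\Tr(\Xi\Theta)^l$. Hence $s_{\lambda'}(BB')=s_\lambda(\Xi\Theta)$, which vanishes unless $\lambda$ has at most $k$ rows.

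Introduce sources $x=\bigoplus_ax_a$ and $y=\bigoplus_ay_a$ by adding $\sum(y_{ij}\Xi_{ij}+x_{ji}\Theta_{ji})$ to the exponent, for every link. The matrix $T^\dagger xT$ is block diagonal with respect to the nodes. The Gaussian Grassmann integral with these sources, and without the $A_a$, equals
\[
Z(x,y)=\prod_v\det\big(1+y_v(T^\dagger xT)_v\big)^{N_v}.
\]
Inserting $s_\lambda(\Xi\Theta)$ amounts to applying a differential operator in the sources of that link at $x=y=0$. This linear functional $\Lambda_\lambda$ sends $\ee^{\Tr Yy+\Tr Wx}$ to $s_\lambda(YW)$. Expanding by \eqref{eq:schur} and comparing isotypic components in $Y$, we get
\begin{equation}\label{eq:Lambda}
\Lambda_\lambda\big[s_\mu(Yy)\,\ee^{\Tr Wx}\big]=\delta_{\lambda\mu}\,h_\lambda\,s_\lambda(YW).
\end{equation}

By \eqref{eq:schur} again, $(\det X)^n=h_{(n^k)}\int_{U(k)}\ee^{\Tr KX}(\det K)^{-n}\dd K$. We apply this at each node to $X=y_v^{-1}+(T^\dagger xT)_v$, with $y$ unitary:
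\[
Z=\prod_vh_{(N_v^{d_v})}\int_\cK\prod_v(\det K_v)^{-N_v}
\prod_a(\det y_a)^{N_{a^+}}\,\ee^{\Tr K_{aa}y_a^{-1}}\,\ee^{\Tr(TKT^\dagger)_{aa}x_a}\,\dd K .
\]
Expand $\ee^{\Tr K_{aa}y_a^{-1}}$ in Schur functions $s_\kappa$. The terms with $\kappa_1>N_{a^+}$ belong to nonpolynomial representations of $U(k_a)$ in the variable $y_a$. They contribute nothing, because $Z$ is a polynomial in $y$. Writing $\kappa=\mu^c$ in the remaining terms, we may replace $(\det y_a)^{N_{a^+}}\ee^{\Tr K_{aa}y_a^{-1}}$ by
\[
\sum_\mu\frac{(\det K_{aa})^{N_{a^+}}\,s_\mu(K_{aa}^{-1}y_a)}{h_{\mu^c}} .
\]
Now \eqref{eq:Lambda} gives $(\prod_a\Lambda_{\lambda_a})Z=I_\lambda(\uN)\prod_vh_{(N_v^{d_v})}\prod_a(h_{\lambda_a}/h_{\lambda_a^c})$. Combining this with \eqref{eq:char} and \eqref{eq:hooks} proves \eqref{eq:exact}.
\end{pf}

The terms of \eqref{eq:exact} cannot cancel, and they can be compared for different dimensions.

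\begin{lemma}\label{lem:mono}
If $N'_v\le N_v$ for all $v$, and $\lambda$ is admissible for $\uN'$, then for large $N$
\[
0\le I_\lambda(\uN')\le N^C\,I_\lambda(\uN)\prod_a\binom{N_{a^+}}{N'_{a^+}}^{k_a}.
\]
\end{lemma}

\begin{pf}
Under left and right unitary multiplication of each link, the polynomials in the entries of the links split into inequivalent irreducible subspaces. The subspace labelled by $\lambda$ is spanned by the functions $\prod_as_{\lambda_a'}(A_aB_a)$ with complex matrices $B_a$. Write $\cD=\sum_\lambda\cD_\lambda$ accordingly, and let $\|\cdot\|$ be the $L^2$ norm for independent standard complex Gaussian entries. Schur's lemma gives
\[
\E|\cD|^2=\sum_\lambda\|\cD_\lambda\|^2\prod_a
\frac{s_{\lambda'_a}(A_a^\dagger A_a)}{h_{\lambda_a}s_{\lambda_a'}(1_{N_{a^+}})\,s_{\lambda_a'}(1_{N_{a^-}})}.
\]
The constants are fixed by \eqref{eq:char} with $B'=B^\dagger$, since $\|s_{\lambda'}(AB)\|^2=h_\lambda s_{\lambda'}(BB^\dagger)$. The products $\prod_as_{\lambda'_a}(A_a^\dagger A_a)$ are linearly independent functions of the singular values. Comparison with \eqref{eq:exact} therefore yields
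\[
\|\cD_\lambda\|^2=\gamma(\uN)\,I_\lambda(\uN)\prod_a\Big[s_{\lambda_a}(1_{k_a})\prod_{(i,j)\in\lambda_a}(N_{a^+}+i-j)\Big].
\]
This proves nonnegativity. Now set to zero all entries outside the upper left $N'_{a^+}\times N'_{a^-}$ corners. This turns $\cD_\lambda$ into the corresponding polynomial for $\uN'$. It only deletes monomials, so it does not increase the norm. Finally, each row of $\lambda_a$ contributes at most $\binom{N_{a^+}}{N'_{a^+}}$ to the ratio of the last products.
\end{pf}

\section{The Determinant of a Large Network}

We first find the asymptotics of the coefficients in \eqref{eq:exact}. For one link, put $n=N_{a^-}$ and let
\[
c_l=\frac{e_l(A^\dagger A)}{\binom nl},\qquad \theta_l=\frac{c_l}{c_{l-1}},
\]
with $\theta_l=0$ if $c_l=0$. By Newton's inequalities $\theta_l$ is nonincreasing. These ratios form the reciprocal of the finite free $S$--transform of~\cite{AFPU}, where their convergence is studied; we include the short argument that we need.

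\begin{lemma}\label{lem:coeff}
If $l/n\to t\in(0,1)$ and $t\ne\tau$, then $\theta_l\to r(t)$. For every $m\ge0$,
\begin{equation}\label{eq:maxc}
\frac1n\log\max_l\,c_lm^l\to u(m)<\infty .
\end{equation}
For partitions $\lambda$ fitting in $(n^k)$, with $k$ fixed and $n\ge2$,
\begin{equation}\label{eq:cl}
\prod_jc_{\lambda_j}\le c(\lambda)\le n^C\prod_jc_{\lambda_j}.
\end{equation}
\end{lemma}

\begin{pf}
Let $x_1\ge\dots\ge x_n$ be the eigenvalues of $A^\dagger A$. For $s>0$, the numbers $e_ls^l/\prod_i(1+sx_i)$ form the law of a sum of independent Bernoulli variables. Its mean is $nt(s)+o(n)$, with $t(s)$ given by \eqref{eq:ts}. By Hoeffding's inequality its modes are also $nt(s)+o(n)$. By log--concavity, $e_l/e_{l-1}\ge1/s$ below the modes and $e_l/e_{l-1}\le1/s$ above them. Varying $s$, we see that $e_l/e_{l-1}$ tends to $1/s(t)$ if $t<\tau$, and to $0$ if $t>\tau$. The binomial coefficients supply the factor $t/(1-t)$.

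The left side of \eqref{eq:maxc} equals $n^{-1}\sum_l\log^+(m\theta_l)$. Since $c_l\le x_1\cdots x_l$, the terms with $l\le\epsilon n$ contribute at most $n^{-1}\sum_{i\le\epsilon n}\log^+(mx_i)$. By \eqref{eq:hyp} this is uniformly small with $\epsilon$. Bounded convergence applies to the other terms, which proves \eqref{eq:maxc}.

The product $\prod_je_{\lambda_j}$ is a sum of Schur functions $s_\mu$ with nonnegative integer coefficients. All these $\mu$ are dominated by $\lambda'$, and $\lambda'$ itself occurs. Sra's theorem~\cite{Sra} states that, for nonnegative $x_i$, the ratio $s_\mu(x)/s_\mu(1_n)$ is nondecreasing in the dominance order. Hence $\prod_je_{\lambda_j}(x)\le c(\lambda)\prod_je_{\lambda_j}(1_n)$, which is the first inequality in \eqref{eq:cl}. For the second, use $s_{\lambda'}(x)\le\prod_je_{\lambda_j}(x)$ and $s_{\lambda'}(1_n)\ge n^{-C}\prod_j\binom n{\lambda_j}$. The latter follows from \eqref{eq:hooks} and the bound $h_\mu\le\prod_{j\le k}(\mu_j+k-1)!$.
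\end{pf}

Next we locate the largest value of the integrand in \eqref{eq:shift}.

\begin{lemma}\label{lem:dom}
Let $f$ in \eqref{eq:Phi} have nonnegative coefficients. If $P,Q$ are $k\times d$ matrices, $P$ has rank $k$, and $K$ is unitary, then
\[
\big|\hat f(PKP^\dagger,QKQ^\dagger)\big|\le\hat f(PP^\dagger,QQ^\dagger).
\]
Consequently, if all $f_a$ have nonnegative coefficients, $|\Phi(gKg^\dagger)|\le\Phi(gg^\dagger)$ for $g\in\cG$ and $K\in\cK$.
\end{lemma}

\begin{pf}
Put $p=PP^\dagger$ and $q=QQ^\dagger$. The arguments on the left are $p^{1/2}Yp^{1/2}$ and $q^{1/2}Y'q^{1/2}$, with contractions $Y,Y'$. By the maximum principle in their singular values, it suffices to treat unitary $Y,Y'$. We must then bound $|f(Y^{-1}ZY'Z^\dagger)|$ by $f(ZZ^\dagger)$, where $Z=p^{-1/2}q^{1/2}$.

By the inequalities of Weyl and Horn~\cite{Bhatia}, the product of the $j$ largest eigenvalue moduli of $Y^{-1}ZY'Z^\dagger$ is at most the product of the $j$ largest eigenvalues of $ZZ^\dagger$, for every $j$. The function $f(\ee^{x_1},\dots,\ee^{x_k})$ is symmetric, convex and nondecreasing, so it respects this weak majorization. For the last assertion take for $P,Q$ the block rows of $g$ and $Tg$.
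\end{pf}

We can now bound the moments from above. Fix $H>0$, take $g=g'=H^{1/2}$ in \eqref{eq:shift}, and apply Lemma~\ref{lem:dom} to each $I_\lambda$. For $m_1\ge\dots\ge m_k\ge0$ one has $s_\lambda(m)\le s_\lambda(1_k)\prod_jm_j^{\lambda_j}$. The sum \eqref{eq:exact} has polynomially many terms, so Lemma~\ref{lem:coeff} gives $\E|\cD|^2\le\ee^{N\Psi(T,H)+o(N)}$. Moreover, $\cD(T)^2$ is the determinant for the coupling $T\otimes1_2$, in which every link is used twice as often, and $\Psi(T\otimes1_2,H\otimes1_2)=2\Psi(T,H)$. Therefore
\begin{equation}\label{eq:upper}
\E|\cD|^2\le\ee^{N\cF(T)+o(N)},\qquad \E|\cD|^4\le\ee^{2N\cF(T)+o(N)}.
\end{equation}

For a lower bound one has to exclude cancellations in an oscillating integral. We do this for the powers of a fixed integrand containing a suitable linear factor.

\begin{lemma}\label{lem:laplace}
In \eqref{eq:Phi} take $n_v=D_v\ge1$ and $f_a=\prod_jF_a(m_j)$, where $F_a(m)=(1+\alpha_am)\tilde F_a(m)$ has degree at most $D_{a^+}$. Suppose that $\alpha_a>0$, that $\tilde F_a(0)=1$, and that $\tilde F_a$ has nonnegative coefficients. Then, for every coupling $T$,
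\[
\lim_{n\to\infty}\Big|\int_\cK\Phi(K)^n\,\dd K\Big|^{1/n}=\Phi_*\equiv\inf_{H>0}\Phi(H).
\]
\end{lemma}

\begin{pf}
Fischer's inequality gives $\Phi_*\ge1$. The function $\Phi$ is invariant under \eqref{eq:gauge}, and the compactness argument of Section II applies to $\log\Phi$. After gauge transformations, a minimizing sequence therefore has a subsequence converging to a pair $(T_\infty,H)$. The matrix $H$ minimizes $\Phi$ for the coupling $T_\infty$, with value $\Phi_*$. By \eqref{eq:shift}, the integral of $\Phi^n$ is a gauge invariant continuous function of $T$. We may thus replace $T$ by $T_\infty$. The differential of $\Phi$ at $H$ vanishes on Hermitian directions, and hence on all directions, because $\Phi$ is holomorphic.

Put $g=H^{1/2}$ and $\varphi(K)=\Phi(gKg)/\Phi_*$. Then $\varphi(1)=1$ and $\dd\varphi(1)=0$, and by \eqref{eq:shift} we must study $\int\varphi^n\,\dd K$. Let $P_a,Q_a$ be the block rows of $g$ and $Tg$. Let $W_a=(P_a,\sqrt{\alpha_a}\,Q_a)$, a $k_a\times2d$ matrix, and let $\Pi_a=W_a^\dagger(W_aW_a^\dagger)^{-1}W_a$ be the associated orthogonal projection.

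The factor $1+\alpha_am$ contributes $\det(W_a(K\oplus K)W_a^\dagger)/\det(W_aW_a^\dagger)$ to $\varphi$. This is the determinant of the compression of $K\oplus K$ to the range of $\Pi_a$. If $\sigma_j$ are the singular values of the compression, then $\sum_j(1-\sigma_j^2)=\frac12\|[K\oplus K,\Pi_a]\|^2$ in the Hilbert--Schmidt norm. We use $\sigma_j^2\le\ee^{\sigma_j^2-1}$ here, and Lemma~\ref{lem:dom} for the factors coming from $\tilde F_a$. This gives
\begin{equation}\label{eq:decay}
|\varphi(K)|\le\exp\Big(-\frac14\sum_a\big\|[K\oplus K,\Pi_a]\big\|^2\Big).
\end{equation}

The matrices $X=\bigoplus_vX_v$ for which $X\oplus X$ commutes with every $\Pi_a$ form a $*$--algebra $\mathcal A$. Its unitary group $\cK_0$ is connected. For $K_0\in\cK_0$ there are invertible $w_a$ with $P_aK_0=w_aP_a$ and $Q_aK_0=w_aQ_a$. By \eqref{eq:Phi} it follows that $\varphi(K_0K)=\varphi(K_0)\varphi(K)$. Thus $\varphi$ restricts to a character of $\cK_0$. This character has zero differential, so it is trivial, and $\varphi$ is a function on the compact manifold $\cK_0\backslash\cK$.

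By \eqref{eq:decay}, $|\varphi|<1$ away from the base point of this manifold. Near the base point use the coordinates $K=\ee^{\ii\xi}$, with $\xi$ Hermitian and orthogonal to $\mathcal A$. There $|\varphi|\le\ee^{-|\xi|^2/C}$ by \eqref{eq:decay}. Also $\varphi=\exp(-\mathfrak q(\xi)+O(|\xi|^3))$, with a complex quadratic form $\mathfrak q$ whose real part must be positive definite. If $\ell$ is the dimension of the manifold, dominated convergence gives
\[
n^{\ell/2}\int_\cK\varphi^n\,\dd K\to C'\int_{\mathbb R^\ell}\ee^{-\mathfrak q(\xi)}\,\dd\xi,\qquad C'>0 .
\]
The Gaussian integral is nonzero, since its square is $\pi^\ell/\det\mathfrak q$.
\end{pf}

\begin{lemma}\label{lem:lower}
One has $\E|\cD|^2\ge\ee^{N\cF(T)-o(N)}$. Moreover, $\Psi(T,\cdot)$ is geodesically convex.
\end{lemma}

\begin{pf}
Fix a large integer $D$. Below, $\epsilon_D$ denotes quantities independent of $N$ and $H$ which tend to $0$ as $D\to\infty$. Put $D_v=\lceil DR_v\rceil-1$. For each link put
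\[
J=\lceil DR_{a^-}\tau_a\rceil-1,\qquad\beta_j=r_a\Big(\frac j{DR_{a^-}}\Big),\qquad
F_a(m)=(1+\beta_Jm)\sum_{l=0}^{J-1}\beta_1\cdots\beta_l\,m^l .
\]
Then $\beta_1\ge\dots\ge\beta_J>0$, and $\beta_j=0$ for $j>J$. The bound on the rank of $A_a$ gives $R_{a^-}\tau_a\le\min(R_{a^+},R_{a^-})$, so $J\le\min(D_{a^+},D_{a^-})$. The coefficient of $m^l$ in $F_a$ lies between $\beta_1\cdots\beta_l$ and twice that number. Let $\Phi_D$ be the function of Lemma~\ref{lem:laplace} for these data.

We first compare $\Phi_D$ with $\Psi$. With $\eta=1/(DR_{a^-})$, the monotonicity of $r_a$ gives
\[
\int_\eta^1\log^+(m\,r_a(t))\,\dd t\le\eta\log F_a(m)\le u_a(m)+\eta\log(2J+2).
\]
Let $t_0=\tau_a/2$. Since $\log^+(m\,r_a(t_0))\le u_a(m)/t_0$, the part of $u_a(m)$ missing on the left is at most $\int_0^\eta\log(r_a(t)/r_a(t_0))\,\dd t+\eta\,u_a(m)/t_0$. All terms of $\Psi$ are nonnegative, so
\begin{equation}\label{eq:compare}
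(1-\epsilon_D)\Psi(T,H)-\epsilon_D\le\frac1D\log\Phi_D(H)\le\Psi(T,H)+\epsilon_D .
\end{equation}
By Lemma~\ref{lem:dom}, the modulus of the entire function $\zeta\mapsto\Phi_D(g\,\ee^{\zeta\xi}g^\dagger)$ on each vertical line is largest on the real axis. The three lines theorem shows that its logarithm is convex on the real axis. Letting $D\to\infty$ in \eqref{eq:compare} proves the convexity of $\Psi$.

We now compare $\Phi_D^n$ with \eqref{eq:exact}. Put $n=\lfloor N/D\rfloor$ and $N'_v=nD_v$, so that $N_v'\le N_v$ for large $N$. For $l\le nJ$, the coefficient $\omega_l$ of $m^l$ in $F_a^n$ satisfies
\[
\omega_l\le(2J+2)^n\,\bar\omega_l,\qquad\bar\omega_l=\prod_{i\le l}\beta_{\lceil i/n\rceil}.
\]
If $i\le nj$ and $j\le J$, then $\theta_i\ge\theta_{nj}\to\beta_j$ by Lemma~\ref{lem:coeff}. Hence $\bar\omega_l\le\ee^{o(N)}c_l$, uniformly in $l\le nJ$.

By the Jacobi--Trudi formula,
\[
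\prod_jF_a(m_j)^n=\sum_\mu\omega_a(\mu)\,s_\mu(m),\qquad\omega_a(\mu)=\det[\omega_{\mu_i-i+j}]_{i,j\le k_a},
\]
where $\mu_1\le nJ$. Consecutive ratios of the $\bar\omega_l$ lie in $[\beta_J,\beta_1]$, so the bounded shifts of the indices cost only a constant. With \eqref{eq:cl} we obtain $|\omega_a(\mu)|\le\ee^{\epsilon_DN+o(N)}c_a(\mu)$.

All families occurring here are admissible for $\uN'$. The binomial coefficients in Lemma~\ref{lem:mono} are at most $\ee^{\epsilon_DN+o(N)}$. Lemmas~\ref{lem:exact} and~\ref{lem:mono} therefore give
\[
\Big|\int_\cK\Phi_D^n\,\dd K\Big|=\Big|\sum_\lambda I_\lambda(\uN')\prod_a\omega_a(\lambda_a)\Big|
\le\ee^{\epsilon_DN+o(N)}\,\E|\cD|^2 .
\]
By Lemma~\ref{lem:laplace} and \eqref{eq:compare}, $\liminf N^{-1}\log\E|\cD|^2\ge(1-\epsilon_D)\cF(T)-\epsilon_D$. It remains to let $D\to\infty$.
\end{pf}

The last ingredient is concentration. It uses the factorization of a Haar unitary matrix into independent reflections, as in~\cite{BHNY}.

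\begin{lemma}\label{lem:conc}
For $0<\epsilon<1$, uniformly in the $\Sigma_a$,
\[
\mathbb P\Big(\big|\log|\cD|-\E\log|\cD|\big|>\epsilon N\Big)\le2\,\ee^{-\epsilon^2N/C}.
\]
\end{lemma}

\begin{pf}
Let $f$ be a polynomial of degree at most $p$ in $x,\bar x$, not identically zero on the unit sphere of $\mathbb C^j$, and let $x$ be uniform on that sphere. We claim that $\log|f(x)|$ has exponential tails around a constant, with bounds depending only on $p$.

For a nonzero real polynomial $q$ of degree $p'\ge1$ in independent Gaussian variables, the Carbery--Wright inequality~\cite{CW} states that $\mathbb P(|q|\le\delta\,\E|q|)\le Cp'\delta^{1/p'}$, with an absolute constant. Together with Markov's inequality, it gives such tails for $\log|q|$. Write $x=\ee^{\ii\vartheta}y/|y|$, with $y$ Gaussian and $\vartheta$ uniform. The average $\bar q(x)$ of $|f(\ee^{\ii\vartheta}x)|^2$ over $\vartheta$ is an even polynomial. So $\bar q(y/|y|)$ is a quotient of two polynomials in $y,\bar y$ of degree $2p$, and its logarithm has exponential tails. Given $y$, the function $f$ is a trigonometric polynomial of degree at most $p$ with mean square $\bar q$. Splitting it into linear factors shows that $\log(|f|^2/\bar q)$ has exponential tails as well. This proves the claim.

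Let $e$ be the last basis vector of $\mathbb C^j$. The matrix $1-(e-x)(e-x)^\dagger/(1-x^\dagger e)$ is unitary and sends $e$ to $x$. Its product with an independent Haar element of $U(j-1)$ is Haar distributed on $U(j)$. By iteration, $\cD$ is a function of $O(N)$ independent uniform unit vectors. Each vector enters $1-\bT\bA$ through a term of rank at most $d$. As a function of that vector, $(1-x^\dagger e)^d\,\cD$ is thus a polynomial of degree at most $2d$.

Apply the claim to this polynomial and to $1-x^\dagger e$. If $\E_i$ averages over the $i$th vector alone and $X=\log|\cD|$, we get $\E_i\exp(|X-\E_iX|/C)\le2$ almost surely. The variable $X$ is integrable, as $\cD$ is a nonzero analytic function on a compact connected manifold. By Jensen's inequality its martingale differences obey the same conditional exponential bound. Bernstein's inequality for martingales completes the proof.
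\end{pf}

\begin{pf}[Proof of Theorem~\ref{th:det}]
By \eqref{eq:upper}, Lemma~\ref{lem:lower} and the Paley--Zygmund inequality,
\[
\mathbb P\Big(|\cD|^2\ge\tfrac12\,\E|\cD|^2\Big)\ge\frac{(\E|\cD|^2)^2}{4\,\E|\cD|^4}\ge\ee^{-o(N)} .
\]
By Lemma~\ref{lem:conc} this forces $\E\log|\cD|^2\ge N\cF(T)-o(N)$. Jensen's inequality and \eqref{eq:upper} give the opposite bound. Thus $N^{-1}\E\log|\cD|^2\to\cF(T)$ along every deterministic sequence satisfying \eqref{eq:hyp}. For random $\Sigma_a$ the conditional mean therefore converges almost surely. The bound of Lemma~\ref{lem:conc} is uniform, so the Borel--Cantelli lemma gives \eqref{eq:main}. Convexity was proved in Lemma~\ref{lem:lower}.
\end{pf}

\section{The Eigenvalues of a Network}

\begin{pf}[Proof of Theorem~\ref{th:eig}]
For $z$ outside the spectrum of $T_{00}$, two Schur complements of the same block matrix give
\begin{equation}\label{eq:complement}
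\det(z-\bP)\,\cD(T_{11})=\det(z-T_{00})^{N_o}\,\cD(T(z)).
\end{equation}
Let $\rho_N$ be the empirical eigenvalue distribution of $\bP$. By Theorem~\ref{th:det} and Fubini's theorem, almost surely $\int\log|z-w|^2\,\dd\rho_N(w)\to\mathcal U(z)$ for almost every $z$.

Take any subsequence along which $\rho_N$ converges to a probability measure $\rho'$ on the Riemann sphere. The map sending $w$ to the function $z\mapsto\log(|z-w|^2/(1+|w|^2))$ extends continuously from the sphere to $L^1_{\rm loc}$. Its integrals against $\rho_N$ thus converge in $L^1_{\rm loc}$, and almost everywhere along a further subsequence. They differ from the potentials above by constants, which must then converge too. Hence $\rho'=\pi^{-1}\partial_z\partial_{\bar z}\,\mathcal U$ on $\mathbb C$. Since $0\le\cF(T)\le\Psi(T,1)$, the difference $\mathcal U(z)-\log|z|^2$ is bounded near infinity. So $\rho'(\mathbb C)=1$, which proves the convergence.

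Now let there be one node, of dimension $N$, and let the $\nu_a$ have compact support. As $\cF$ depends only on the $\nu_a$, we may choose bounded deterministic $\Sigma_a$. The links then converge almost surely in $*$--moments to $*$--free $R$--diagonal elements~\cite{MingoS}. Let $\mathcal L$ be the limit of $1-\bT\bA$, and let $\Delta$ be the Fuglede--Kadison determinant for the trace of total mass $d$. Upper semicontinuity of the logarithm gives $\cF(T)\le\log\Delta(\mathcal L)^2$.

For the converse, add $\eta\mathbf G$ to $1-\bT\bA$, where $\mathbf G$ is an independent normalized Ginibre matrix of size $dN$. Its $d^2$ blocks are new links satisfying \eqref{eq:hyp}. Using $\det(1-XY)=\det(1-YX)$, we can write $\det(1-\bT\bA+\eta\mathbf G)=\cD(T_\eta)$, for a coupling $T_\eta$ of the enlarged network which is continuous in $\eta$. Theorem~\ref{th:det} gives $\cF(T_0)=\cF(T)$.

\'Sniady's regularization theorem~\cite{Sniady} states that if matrices converge almost surely in $*$--moments, then after adding $\eta\mathbf G$ with fixed $\eta>0$, their normalized log--determinants converge almost surely to that of the limit plus $\eta c$. Here $c$ is a free circular element. Hence
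\[
\cF(T_\eta)=\log\Delta(\mathcal L+\eta c)^2\ge\log\Delta(\mathcal L)^2 .
\]
The inequality holds because the middle term is subharmonic and rotation invariant in $\eta\in\mathbb C$. As an infimum of continuous functions, $\cF$ is upper semicontinuous. Letting $\eta\to0$ we conclude that
\begin{equation}\label{eq:FK}
\cF(T)=\log\Delta(\mathcal L)^2 .
\end{equation}
For a polynomial, $1-\bT_{11}\bA$ is unipotent, and \eqref{eq:complement} holds equally for $\Delta$. So $\mathcal U$ is the logarithmic potential of the Brown measure.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{th:reg}]
For continuity it remains to prove lower semicontinuity. Let $T_j\to T$, and choose $H_j$ with $\Psi(T_j,H_j)\le\cF(T_j)+1/j$. After gauge transformations, a subsequence converges to a pair $(T',H')$ with $\Psi(T',H')=\liminf\cF(T_j)$. By gauge invariance and continuity, $\cD(T')=\cD(T)$ for all values of the links. Theorem~\ref{th:det} then gives $\cF(T)=\cF(T')\le\liminf\cF(T_j)$. Consequently $\mathcal U$ is continuous outside the spectrum of $T_{00}$, and $\rho$ has no atoms there.

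Now assume that each $\nu_a$ has a finite mean and is not a point mass. Call a function \emph{semiconcave} if it becomes concave after subtracting a multiple of the squared norm. We show that $\cF(T(z))$ is locally semiconcave outside a finite set. This bounds the positive measure $\partial_z\partial_{\bar z}\,\mathcal U$ locally by a multiple of Lebesgue measure, as required.

Consider first one link. Let $x$ have the law $\nu_a$ and put $y=sx/(1+sx)$, so that $t=\E y$. Differentiating \eqref{eq:ru} gives
\[
-\frac{\dd\log r_a}{\dd t}=\frac1{t(1-t)-\operatorname{Var}y}-\frac1{t(1-t)}\ge\frac{\operatorname{Var}y}{t^2(1-t)^2}.
\]
The right side is bounded away from zero. Otherwise $y/t$ and $(1-y)/(1-t)$ would tend to $1$ in probability along some sequence of values of $s$. So would their ratio $x/r_a(t)$, and $\nu_a$ would be a point mass.

It follows that $mu_a'(m)$, the length of $\{t:m\,r_a(t)>1\}$, is a Lipschitz function of $\log m$. It vanishes for small $m$, because $r_a(0+)$ is the mean of $\nu_a$. The even function $\sigma\mapsto u_a(\sigma^2)$ therefore has a Lipschitz derivative. The trace of a concave function of a Hermitian matrix is concave~\cite{Bhatia}. Applying this to the Hermitian dilation of $Z$ shows that $Z\mapsto\Tr u_a(ZZ^\dagger)$ is semiconcave. In \eqref{eq:Psi}, $Z$ is $H_{aa}^{-1/2}$ times the $a$th block row of $TH^{1/2}$, and is linear in $T$. Hence $\Psi(\cdot,H)$ is semiconcave, uniformly for $H$ in compact sets.

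Call $T$ \emph{simple} if it has no proper nonzero invariant subspace of the form $\bigoplus_aE_a$ with $E_a\subset\mathbb C^{k_a}$. We claim that near a simple $T$ the infimum in \eqref{eq:main} can be restricted to a compact set of $H$. Let $T_j\to T$ and $\Psi(T_j,H_j)\le C$. Rescale $H_j$ so that $b_j=\bigoplus_a(H_j)_{aa}^{-1/2}$ has norm one. Along a subsequence, $b_j\to b$, $b_jT_jb_j^{-1}\to T'$, and $b_jH_jb_j$ tends to a positive definite matrix. Then $bT=T'b$, so the kernel of $b$ is invariant under $T$, and it vanishes by simplicity. Thus $H_j$ has a positive definite limit along this subsequence, which proves the claim. So $\cF$ is semiconcave, and in particular Lipschitz, near every simple coupling.

Finally, regard $T(z)$ as a matrix over the algebraic closure of $\mathbb C(z)$. Choose a composition series for the algebra generated by $T(z)$ and the projections onto the links. It gives a gauge transformation, algebraic in $z$, to a block triangular form whose diagonal blocks $T^{(i)}(z)$ are simple couplings, with unused links deleted. By Burnside's theorem, finitely many words in $T^{(i)}(z)$ and the projections span the full matrix algebra. Outside a finite set of $z$, all these functions are locally holomorphic, the gauge transformation is invertible, and the words still span. There each $T^{(i)}(z)$ is simple. The determinant factorizes over the diagonal blocks, so $\cF(T(z))=\sum_i\cF(T^{(i)}(z))$ by Theorem~\ref{th:det}. Each term is a Lipschitz semiconcave function composed with a smooth map, and is therefore locally semiconcave.
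\end{pf}

\section{Conclusions}

The passage from singular values to eigenvalues observed in~\cite{BJLNS} does not require the matrix under study to be rotationally symmetric. It is enough that its links are bi--unitarily invariant. Each link is then summarized by the function $u_a$ in \eqref{eq:ru}, and the wiring by the finite matrix $T$. The convex problem \eqref{eq:main} turns these data into the eigenvalue distribution. Equation \eqref{eq:chain} is its stationarity condition for a cycle of Gaussian links.

The result applies to linear relay networks with parallel paths and feedback, including those in which a signal crosses the same channel several times. The links may be Gaussian, truncated unitary, rank deficient or heavy tailed, as long as \eqref{eq:hyp} holds. In free probability, \eqref{eq:FK} evaluates the Fuglede--Kadison determinant of every monic linear pencil in bounded $*$--free $R$--diagonal elements. The choice $u_a=\log^+$ corresponds to the generators of a free group.

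We have not treated networks containing a link together with its adjoint, or real orthogonally invariant links. Our results also concern only the global distribution. Whether the complementary error function profile proposed in~\cite{BJLNS} describes the edge of the spectrum of a general network is not decided by them.

\end{document}
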